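# Maximum pole of the zeta function of three layered neural networks with several inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian generalization error of a singular learning model is governed by the maximum pole $-\lambda$ of its zeta function. For the three layered tanh network with $N$ inputs, $p$ hidden units and $M$ outputs, exact values have been available only for one input or for very few hidden units. We give a closed formula for $\lambda$ for every $p$ and every true network, assuming that $M\ge N\ge2$ and that the prior is positive on a large enough set. For $N>M\ge2$ we obtain $\lambda$ when the true function is zero and $p$ exceeds an explicit bound. For the zero true function we also determine the order of the pole in both cases. The proof counts arcs, after a duality which makes the hidden units independent generic points of one irreducible set.

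**Keywords** zeta function, learning coefficient, Vandermonde matrix type singularities, arc spaces, layered neural networks.

## 1 Introduction

Layered neural networks are not regular statistical models, so their learning curves cannot be read off from the number of parameters. Let $K(w)$ be the Kullback function of a model and $\psi(w)$ its prior. Suppose that $\int K^z\psi\,dw$ has maximum pole $-\lambda$ of order $\theta$. Watanabe [10, 12] showed that for $n$ samples the stochastic complexity is $\lambda\log n-(\theta-1)\log\log n+O(1)$ and the generalization error is $\lambda/n+o(1/n)$.

For linear hidden units, Aoyagi and Watanabe [4] found $\lambda$ and $\theta$ for all $N$, $p$ and $M$. For tanh units, Aoyagi [1] treated $N=M=1$ by recursive blowing-up. The general case leads to her Vandermonde matrix type singularities. To our knowledge, their published exact values cover one input, or at most three hidden units [2, 3]. Beyond that there are upper bounds [2, 8, 11, 13].

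Two phenomena appear when $N\ge2$.

(1) The input weights can shrink at different rates in different directions. The bound obtained by shrinking them at a single rate [11, 13] is then not always exact.

(2) The input weights can lie near a quadric, a curve or any other variety, and each such position degenerates the Vandermonde matrix. A resolution of singularities [7] has to take all of them into account.

In this paper we show that, for $M\ge N$, the first phenomenon determines $\lambda$ and the second never lowers it. At the zero true function, $\lambda$ is a sum of $N$ shifted copies of one piecewise linear function of $p$. We also treat nonzero true networks, and locate the analogue of the phase transition observed in [1]. For $N>M\ge2$, the formula at the zero function holds above an explicit width. Smaller widths with $N>M$, and the case $M=1$, are not settled here.

We construct no resolution. We use the description of contact loci by Ein, Lazarsfeld and Mustață [5]; arcs were applied to linear networks in [15]. Three further ideas are borrowed. The first is Pólya's estimate for monic polynomials, used with a monomial order as in Zaharjuta's work [14]. The second is the classical projection of a variety from its own points. The third is the dimension count for equivalued affine Springer fibers [6].

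## 2 Main Theorems

Fix natural numbers $Q,M,N$. Let $\mathcal D=\{1,Q+1,2Q+1,\dots\}$. Let $D_d(s)=\binom{s+d-1}{d}$ be the number of monomials of degree $d$ in $s$ variables. For $a_i\in\mathbb R^M$ and $b_i\in\mathbb R^N$, set
$$\Psi(a,b)=\sum_{|\alpha|\in\mathcal D,\ |\alpha|\le L}\Big\|\sum_{i=1}^pa_ib_i^\alpha\Big\|^2,\qquad J_Q(z)=\int_U\Psi^z\,da\,db,$$
where $U$ is a bounded neighborhood of the origin and $L\ge NQp$ is sufficiently large. The polynomial $\prod_i(z_j^Q-b_{ij}^Q)$ vanishes at every $b_i$. Hence the ideal generated by the sums $\sum_ia_ib_i^\alpha$ does not depend on $L$.

Define
$$\varphi_Q(h)=\min_{k\in\mathcal D}\Big\{\frac hk+\frac MN\sum_{d\in\mathcal D,\ d<k}\Big(1-\frac dk\Big)D_d(N)\Big\},\qquad \Lambda_Q(p)=\sum_{j=1}^N\varphi_Q(p+N+1-2j).$$
For $k\in\mathcal D$ put $S_k=\sum_{d\in\mathcal D,\ d\le k}D_{d-1}(N+1)$. This is the sum of the exponents $\alpha_1$ over all $\alpha$ with $|\alpha|\in\mathcal D$ and $|\alpha|\le k$. We consider two conditions.

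**(A)** $M\ge N\ge2$, and $p\ge1$ is arbitrary.

**(B)** $N>M\ge2$, and $p\ge MS_k-N+1$ for some $k\in\mathcal D$ with $(2M-3)k\ge4N$.

**Main Theorem 1** *Assume (A) or (B).*

(1) *The maximum pole of $J_Q(z)$ is $-\Lambda_Q(p)/2$.*

(2) *If $Q\ge2$, its order is*
$$\theta_Q(p)=\begin{cases}2,&\text{if }p+N+1-2j=MS_k\text{ for some }1\le j\le N,\ k\in\mathcal D,\\1,&\text{otherwise.}\end{cases}$$

**Remark 1** For $M=N=1$, the number $\Lambda_Q(p)/2$ is the value $\lambda_0$ of [1]. Shrinking all input weights at one rate gives the bound $N\varphi_Q(p)/2$. Under (A) or (B), this bound is exact unless $|p-MS_k|<N-1$ for some $k$.

**Remark 2** A lower bound on $p$ is needed when $N>M$. One always has $\lambda\le Mp/2$, whereas $\Lambda_Q(p)\ge Np/k$ for $N\le p\le MS_k-N+1$. So the formula fails in this range if $Mk<N$.

Now consider the network $f(x,w)=\sum_{i=1}^pa_i\tanh(b_i\cdot x)$ with standard normal output noise. Let the true function be $\sum_{j=1}^ra_j^*\tanh(b_j^*\cdot x)$, where $r\le p$, the $a_j^*$ and $b_j^*$ are nonzero, and $b_i^*\ne\pm b_j^*$ for $i\ne j$.

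The input density and the smooth prior $\psi$ have compact supports. As in [1], we assume $|b_i\cdot x|<\pi/2$ on them. If $r=0$, assume $\psi(0)>0$. If $r\ge1$, assume $\psi(w)>0$ whenever all $b_i\in\{0,b_1^*,\dots,b_r^*\}$ and all $\|a_i\|\le C$. Here $C$ is a sufficiently large constant, depending only on $p$ and the true network.

**Main Theorem 2** *Let $-\lambda$ be the maximum pole of $\int K^z\psi\,dw$ and $\theta$ its order.*

(1) *If $r=0$ and (A) or (B) holds with $Q=2$, then $\lambda=\Lambda_2(p)/2$ and $\theta=\theta_2(p)$.*

(2) *If $r\ge1$ and $M\ge N\ge2$, then*
$$\lambda=\frac{r(M+N)}2+\frac12\min\{\Lambda_2(p-r),\ \Lambda_1(p-r+1)-N\}.$$
*If the first term of the minimum is strictly smaller, then $\theta=\theta_2(p-r)$.*

(3) *Assume also $N\ge4$, and put $y=p-r-(M-N)$. The second term is strictly smaller exactly when $1\le y\le5$. The first is strictly smaller exactly when $y\ge8$.*

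**Remark 3** The first term comes from redundant units that vanish, and the second from redundant units that share one true unit. As an example of (1), $M=N$ and $p=4N$ give $\lambda=N^2$ and $\theta=1$. Half the number of parameters is then $4N^2$.

We begin with two preparations. Write $\varphi,\Lambda$ for $\varphi_Q,\Lambda_Q$. The function $\varphi$ is concave, and its corners are the points $MS_k$. With $D=\sum_{d\in\mathcal D,\,d\le k}D_d(N)$, we have
$$\varphi(h)=\frac{MD}N+\min\Big\{\frac{h-MS_k}{k},\frac{h-MS_k}{k+Q}\Big\}\qquad(MS_{k-Q}\le h\le MS_{k+Q}),\tag{1}$$
with no lower restriction on $h$ if $k=1$. Consecutive corners are more than $2N-2$ apart. We call $\{l\in\mathbb Z:|l-MS_k|\le N-1\}$ the *$k$-th window*. The function $\Lambda$ is affine between consecutive windows.

Let $\Phi(b)=(b_i^\alpha)$ be the Vandermonde matrix, with rows $i$ and columns $\alpha$. Let $P=(P_1,\dots,P_M)$ range over tuples of polynomials in the monomials occurring in $\Psi$. Put $\Psi^*(P,b)=\sum_i\|P(b_i)\|^2$.

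**Lemma 1** *Let $a$, $P$ and $b$ range over balls centered at $0$. Then both $\int e^{-n\Psi}da\,db$ and $\int e^{-n\Psi^*}dP\,db$ are comparable with*
$$Z(n)=\int\det(I+n\Phi\Phi^T)^{-M/2}db.$$

**Proof** For a positive semidefinite $A$, diagonalization shows that the integral of $e^{-a^TAa}$ over a fixed ball is comparable with $\det(I+A)^{-1/2}$. Also $\det(I+n\Phi\Phi^T)=\det(I+n\Phi^T\Phi)$. Q.E.D.

Thus the pole and its order are determined by $Z(n)\asymp n^{-\lambda}(\log n)^{\theta-1}$; see [12].

**Lemma 2** *Under (A) or (B), $Z(n)\gtrsim n^{-\Lambda(p)/2}(\log n)^{\theta_Q(p)-1}$.*

**Proof** Put $h_j=p+N+1-2j$ and $\epsilon=n^{-1/2}$. Choose $k$ so that (1) applies to every $h_j$. Let $\xi_j=1/(k+Q)$ if $h_j>MS_k$, and $\xi_j=1/k$ otherwise.

Let $s_1\ge s_2\ge\cdots$ be the singular values of the $p\times N$ matrix $b$. Where $s_j\ge2s_{j+1}$, Lebesgue measure has density comparable with $\prod_{j\le\min(p,N)}s_j^{h_j-1}$. So the region $s_j\asymp\epsilon^{\xi_j}$ has measure of order $\epsilon^{\sum h_j\xi_j}$. If $p<N$, we use here that $\xi_j=1$ for $j>p$ and $\sum_{j>p}h_j=0$.

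After a rotation of $\mathbb R^N$, the column $\alpha$ of $\Phi$ is $O(\epsilon^{\alpha\cdot\xi})$. By Hadamard's inequality, the integrand is at least a constant times $\epsilon^{M(D-S_k\sum\xi_j)}$. By (1), the two exponents add up to $\Lambda(p)$.

If $h_j=MS_k$, then $j\le p$, and $\xi_j$ can range over $[1/(k+Q),1/k]$ without changing the exponent. This gives a factor $\log n$. Q.E.D.

If $p=1$, then $\Psi\asymp\|a\|^2\|b\|^2$ and Main Theorem 1 is immediate. In Sections 3–5 we assume $p\ge2$.

## 3 Proof of Main Theorem 1: Part 1

### 3.1 Arcs

Let $\mathbb K\supset\mathbb C$ be algebraically closed, of uncountable transcendence degree over $\mathbb C$. Put $\mathcal O=\mathbb K[[t]]$, with valuation $v$. A *cylinder* in $\mathcal O^s$ is the inverse image of a constructible subset of some $(\mathcal O/t^m)^s$, and has the codimension of that subset. A *lattice* is a submodule of $\mathcal O^s$ of rank $s$. Its *exponents* are the valuations of its elementary divisors.

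All subfields $F$ below contain $\mathbb C$ and have countable transcendence degree over it. For $x\in\mathcal O^s$, let $F(x)$ be the field generated by the coefficients of $x$. Put
$$\operatorname{cd}(x/F)=\lim_{m\to\infty}\big(sm-\operatorname{trdeg}_FF(x\bmod t^m)\big),\qquad \operatorname{cd}(x)=\operatorname{cd}(x/\mathbb C).$$
Additivity of transcendence degree and the Smith normal form give the following rules.

- $\operatorname{cd}(x,y/F)=\operatorname{cd}(x/F)+\operatorname{cd}(y/F(x))$.
- $\operatorname{cd}(x/F)\le\operatorname{cd}(x/F')\le\operatorname{cd}(x/F)+\operatorname{trdeg}_FF'$ for $F\subset F'$.
- $\operatorname{cd}(gx/F)=\operatorname{cd}(x/F)+v(\det g)$ for a nonsingular matrix $g$ over $F[[t]]$.
- If $x$ lies in a cylinder $X$ defined over $F$, then $\operatorname{cd}(x/F)\ge\operatorname{codim}X$.

For irreducible closed $X$, equality in the last rule means that $x$ is a *generic point* of $X$ over $F$.

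Let $Y_m$ be the cylinder of all $(P,b)$ over $\mathcal O$ such that $P(b_i)\equiv0\pmod{t^m}$ for $1\le i\le p$.

**Theorem 3** *Assume (A) or (B). Every irreducible component of $Y_m$ has codimension at least $\Lambda(p)m$. If $Q\ge2$, the number of components with equality is $O(m^{\theta_Q(p)-1})$.*

This implies Main Theorem 1, as follows. Take a log resolution, defined over $\mathbb R$, of the ideal generated by the entries of the $P(b_i)$. Let its complex divisors have multiplicities $r_i$ in the ideal and $k_i$ in the Jacobian.

By [5, Theorem A], the arcs of contact order $m$ form a disjoint union of cylinders. These are indexed by the tuples $(\nu_i)$ of nonnegative integers such that $\sum\nu_ir_i=m$ and the divisors with $\nu_i>0$ meet. Their codimensions are $\sum\nu_i(k_i+1)$.

Theorem 3 therefore gives $k_i+1\ge\Lambda(p)r_i$ for all $i$. Suppose that $\theta'$ divisors with equality meet. Then, for $m$ in the multiples of a fixed integer, $Y_m$ has $\gtrsim m^{\theta'-1}$ components of codimension $\Lambda(p)m$. So $\theta'\le\theta_Q(p)$ when $Q\ge2$.

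Integrating $e^{-n\Psi^*}$ over the real points of the resolution gives the required upper bound for $Z(n)$. Lemma 2 gives the lower bound.

### 3.2 Reduction to independent points

Let $(P,b)$ be a generic point over $\mathbb C$ of a component of $Y_m$. Let $F$ be the algebraic closure of $\mathbb C(P)$. Let $E$ be a component of least codimension of
$$X_P=\{x\in\mathcal O^N:P(x)\equiv0\pmod{t^m}\}.$$
Then
$$\operatorname{cd}(P,b)\ge\operatorname{cd}(P)+p\operatorname{codim}E.\tag{2}$$
Equality means that the $b_i$ are independent generic points, over $F$, of components of least codimension.

If $Q=1$, we may assume $0\in E$ when bounding the right side of (2) from below. Indeed, take $x_0$ generic in $E$ and put $P'(z)=P(z+x_0)-P(x_0)$. Then $X_{P'}=X_P-x_0$, and this set contains $-x_0$. The map $(P,x_0)\mapsto(P',x_0)$ is a polynomial automorphism, so
$$\operatorname{cd}(P')=\operatorname{cd}(P,x_0)-\operatorname{cd}(x_0/\mathbb C(P'))\le\operatorname{cd}(P).$$
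We replace $(P,E)$ by $(P',E-x_0)$.

Take an infinite sequence $x_1,x_2,\dots$ of independent generic points of $E$ over $F$. Let $\ell(l)$ be the length of the column span of $\Phi(x_1,\dots,x_l)$ in $(\mathcal O/t^m)^l$. Computing $\operatorname{cd}(P,x_1,\dots,x_l)$ in two orders gives, for every $l$,
$$\operatorname{cd}(P)+l\operatorname{codim}E\ \ge\ T(l):=\operatorname{cd}(x_1,\dots,x_l)+M\ell(l).\tag{3}$$
The left side is affine in $l$. Hence, apart from small $l$, we only need to estimate $T(l)$ in the windows. From now on, $h_j=l+N+1-2j$.

## 4 Proof of Main Theorem 1: Part 2

**Theorem 4** *Let $M,N\ge2$ and $k\in\mathcal D$, $k>1$. Assume $M\ge N$ or $(2M-3)k\ge4N$. Then $T(l)\ge\Lambda(l)m$ for every $l$ in the $k$-th window.*

*Suppose also that $Q\ge2$ and $\operatorname{cd}(P)+l\operatorname{codim}E=\Lambda(l)m$. Then $E$ is the only component of least codimension of $X_P$, and it is a lattice. Its exponents $\kappa_1\le\dots\le\kappa_N$ lie in $[m/(k+Q),m/k]$. Moreover $\kappa_j=m/(k+Q)$ if $h_j>MS_k$, and $\kappa_j=m/k$ if $h_j<MS_k$.*

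### 4.1 Proof of Theorem 4: Step 1

We first separate off the linear part of $E$. Let $\mathcal L$ be the lattice spanned by $E$, with exponents $\kappa_1\le\dots\le\kappa_N$. Let $F_0\subset F$ be the algebraic closure of its field of definition. The lattices with these exponents form a variety of dimension $\sum_{i<j}(\kappa_j-\kappa_i)$, and this number bounds $\operatorname{trdeg}_{\mathbb C}F_0$.

Write $\mathcal L=g\operatorname{diag}(t^{\kappa_j})\mathcal O^N$ with $g\in GL_N(F_0[[t]])$, and put $x_i=g\operatorname{diag}(t^{\kappa_j})u_i$. The $u_i$ are independent generic points of an irreducible cylinder $E^\circ$ that spans $\mathcal O^N$.

Let $F_i$ be the algebraic closure of $F_0(u_1,\dots,u_i)$. Let $E_i$ be the smallest closed cylinder defined over $F_{i-1}$ that contains $E^\circ$. It is irreducible, with generic point $u_i$ over $F_{i-1}$. The numbers $\delta_i=\operatorname{codim}E_i$ are nondecreasing, and the rules in 3.1 give
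$$\operatorname{cd}(x_1,\dots,x_l)\ge\sum_{j=1}^Nh_j\kappa_j+\sum_{i=1}^l\delta_i.\tag{4}$$

For a nonempty cylinder $X$ and a polynomial $f$ over $\mathbb K((t))$, put $v_X(f)=\min_{x\in X}v(f(x))$. Let $W=(f_1,\dots,f_e)$ be linearly independent polynomials over $\mathcal O$. Let $c(W,X)$ be the codimension of the *evaluation lattice*, which is spanned by the vectors $(f_1(x),\dots,f_e(x))$ with $x\in X$. It equals the least valuation of a determinant $\det(f_i(y_j))$ with $y_j\in X$. A triangular basis of the dual lattice $\{f:v_X(f)\ge0\}$ gives
$$c(W,X)=\sum_{i=1}^e\max\{v_X(f):f\in f_i+\operatorname{span}_{\mathbb K((t))}(f_1,\dots,f_{i-1})\}.\tag{5}$$
Deleting members of $W$ does not increase $c(W,X)$. We write $c(W)=c(W,E^\circ)$.

**Lemma 5** *Suppose that $W$ has $e$ members and is defined over $F_j$. For $i\ge j+e$, its evaluation lattices on $E^\circ$ and on $E_i$ coincide.*

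**Proof** Let $\mathcal M$ be the evaluation lattice on $E^\circ$, and let $s$ be least with $t^s\mathcal O^e\subset\mathcal M$. The image of $t^s\mathcal O^e$ in $\mathcal M/t\mathcal M$ is nonzero. The image of $E^\circ$ there is irreducible and spans. By Nakayama's lemma, $\mathcal M$ is generated by $t^s\mathcal O^e$ and the evaluations at $u_{j+1},\dots,u_{j+e-1}$.

So the condition that an evaluation lies in $\mathcal M$ is closed and defined over $F_{i-1}$. It therefore holds on $E_i$. Q.E.D.

We use the lexicographic order with $z_1<z_2<\cdots$.

**Lemma 6** *Let $X\subset\mathcal O^s$ be a nonempty cylinder. There are $\omega_j\ge0$ with $\sum\omega_j=\operatorname{codim}X$ such that $v_X(f)\le\alpha\cdot\omega$ for every $f$ with leading term $z^\alpha$.*

**Proof** Let $s=1$, let $\omega=\operatorname{codim}X$, and let $f$ be monic of degree $d$. If $v(f(z))>d\omega$, then $v(z-\rho)>\omega$ for some root $\rho$. Such $z$ lie in finitely many cosets of $t^{\omega+1}\mathcal O$, and these cannot cover $X$.

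In general, shrink $X$ so that the projection forgetting $z_s$ has fibers of constant codimension $\omega_s$, and image of codimension $\operatorname{codim}X-\omega_s$. Apply induction to the leading coefficient of $f$ in $z_s$. Then apply the case $s=1$ in a fiber. Q.E.D.

**Lemma 7** *Let $X$ be an irreducible closed cylinder and $y\in X$. There are cylinders $C_y$ and $C_\infty$, of the same codimension as $X$, with the following properties for every $f$. The lowest homogeneous part of $f(y+\cdot)$ has valuation at least $v_X(f)$ on $C_y$. The highest homogeneous part of $f$ has valuation at least $v_X(f)$ on $C_\infty$.*

**Proof** View $X$ as an affine variety at a high truncation level. Take its tangent cone at $y$ and its cone at infinity. Both have the dimension of $X$, and both are compatible with raising the level. For $i<v_X(f)$, the coefficient of $t^i$ in $f(x)$ is a polynomial vanishing on $X$. Its lowest and highest forms vanish on the respective cones. Q.E.D.

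### 4.2 Proof of Theorem 4: Step 2

We now bound the nonlinear degeneracy of $E^\circ$ by the $\delta_i$. It is essential that small indices $i$ occur in the bound.

If $Q\ge2$, put $N'=N$ and $\iota(u)=u$. If $Q=1$, put $N'=N+1$ and $\iota(u)=(1,u)$. In both cases $\iota(E^\circ)$ spans $\mathcal O^{N'}$; for $Q=1$ this uses $0\in E$. By irreducibility, the vectors $y_i=\iota(u_i)$, $i\le N'$, form a basis.

Let $\hat E_i$ be the closure of $\mathcal O^\times\iota(E_i)$. Its codimension $\hat\delta_i$ is nondecreasing in $i$, and $\hat\delta_i\le\delta_i$.

**Lemma 8** *Let $H_d$ consist of all monomials of degree $d$ in $N'$ variables, composed with $\iota$. Then*
$$c(H_d)\le\sum_{s=2}^{N'}\big(D_{d-1}(s+1)-D_{d-1}(s)\big)\,\hat\delta_{D_d(s)+N'-s}.$$

**Proof** Use the coordinates $z_1,\dots,z_{N'}$ dual to $y_{N'},\dots,y_1$. This does not change $c(H_d)$. Let $W_s$ consist of the monomials of degree $d$ in $z_1,\dots,z_s$. Then $c(W_1)=0$.

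The $\mathcal O$-span of $W_s$ is the module of forms on the quotient by $y_1,\dots,y_{N'-s}$. So it has a basis defined over $F_{N'-s}$. Put $i=D_d(s)+N'-s$. By Lemma 5 and homogeneity, both $c(W_s)$ and $c(W_{s-1})$ can be computed on $\hat E_i$.

The set $\hat E_i$ contains the $s$-th coordinate vector $y=y_{N'-s+1}$. Project its cone $C_y$ to the coordinates $z'=(z_1,\dots,z_{s-1})$. Apply Lemma 6 to the image, and obtain $\omega$ with $\sum\omega_j\le\hat\delta_i$.

Let $f$ be a form in $z_1,\dots,z_s$ with leading term $z^\alpha$, where $\alpha_s\ge1$. Write $f=z_s^{\alpha_s}f_0(z')+(\text{lower powers of }z_s)$. The lowest homogeneous part of $f(y+\cdot)$ is $f_0$. By Lemma 7,
$$v_{\hat E_i}(f)\le\sum_{j<s}\alpha_j\omega_j.$$
The sum of $\alpha_1$ over all monomials of degree $d$ in $s$ variables is $D_{d-1}(s+1)$. By symmetry and (5),
$$c(W_s)-c(W_{s-1})\le\big(D_{d-1}(s+1)-D_{d-1}(s)\big)\hat\delta_i.$$
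Now sum over $s$. Q.E.D.

Let $V$ be the set of monomials in $N$ variables whose degree lies in $\mathcal D$ and is at most $k$. It has $D$ members. Below, sums over $d$ run through these degrees. For $2\le s\le N'$, define
$$\gamma_s=\sum_d\big(D_{d-1}(s+1)-D_{d-1}(s)\big),\qquad i_s=\sum_dD_d(s)+N-s\qquad(Q\ge2),$$
$$\gamma_s=D_{k-1}(s+1)-D_{k-1}(s),\qquad i_s=D_k(s)+N+1-s\qquad(Q=1).$$
We claim that
$$c(V)\le\sum_{s=2}^{N'}\gamma_s\delta_{i_s}.\tag{6}$$
For $Q=1$ this follows from Lemma 8, because $V\subset H_k$.

Let $Q\ge2$. By Lemma 5 we may compute on $E_D$. Put $\omega=\delta_D-\hat\delta_D$. For $u\in E_D$, the theorem on fiber dimensions shows that $\{\zeta\in\mathcal O^\times:\zeta u\in E_D\}$ has codimension at most $\omega$. The same holds for its image under $\zeta\mapsto\zeta^{-Q}$.

Let $f$ lie in the span of $V$, with lowest homogeneous part $f_d$. Then $\zeta^{-k}f(\zeta u)$ is a polynomial in $\zeta^{-Q}$ of degree at most $(k-d)/Q$, whose top coefficient is $f_d(u)$. Lemma 6 gives
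$$v_{E_D}(f)\le v_{E_D}(f_d)+\omega(k-d)/Q.$$
Apply (5), listing the higher degrees first. We get
$$c(V)\le\sum_dc(H_d)+\omega\sum_d\frac{k-d}QD_d(N).$$
Since $Q\ge2$, the coefficient of $\omega$ satisfies
$$\sum_d\ \sum_{e\in\mathcal D,\,e<d}D_e(N)\le\sum_d\ \sum_{0\le e\le d-2}D_e(N)=\gamma_N.$$
Also $i_N=D$ and $\hat\delta_D+\omega=\delta_D$. So Lemma 8 proves (6).

Put $l_0=MS_k-N+1$, the left end of the window. We next show that
$$M\sum_{s'\ge s}\gamma_{s'}\le l_0-i_s+1\qquad(2\le s\le N'),\tag{7}$$
with strict inequality if $Q\ge2$. We use the identity $D_d(s)=D_{d-1}(s)\big(1+\frac{s-1}d\big)$ and the bound $D_{k-1}(s)\ge ks/2$.

**Case $Q=1$.** Inequality (7) reads
$$D_{k-1}(s)\Big(M-1-\frac{s-1}k\Big)\ge2N-1-s.$$
Our hypotheses give $k(M-1)\ge2N-2$. So the left side is at least $\frac s2(2N-1-s)$, and $2N-1-s\ge0$.

**Case $Q\ge2$.** The strict form of (7) reads
$$M+\sum_{d>1}D_{d-1}(s)\Big(M-1-\frac{s-1}d\Big)>2N-2.$$
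If $M\ge N$, all terms are nonnegative, and the term $d=k$ is at least $(k-1)(N-1)\ge2N-2$. Otherwise, pairing each $d$ with $d+1$ gives
$$\sum_{1<d<k}D_{d-1}(s)\frac{s-1}d=\sum_{1<d<k}D_d(s-1)\le\frac12D_{k-1}(s).$$
So the left side is at least
$$M+D_{k-1}(s)\Big(M-\frac32-\frac{s-1}k\Big)\ge M+\frac s2(2N-s+1)>2N-2.$$
This proves (7).

Put $\varepsilon=0$ if $Q=1$, and $\varepsilon=1/2$ if $Q\ge2$. The sequence $(\delta_i)_{i\le l_0}$ is a nonnegative combination of step sequences $(0,\dots,0,1,\dots,1)$. Checking on these, we obtain from (6) and (7)
$$Mc(V)+2\varepsilon\delta_{l_0}\le\sum_{i\le l_0}\delta_i.\tag{8}$$
Finally, $M\gamma_{N'}\ge N$, because $\gamma_{N'}\ge N+1$ if $k\ge3$, and $M\ge N$ if $k=2$. So (7) with $s=N'$ also gives $D+N\le l_0$.

### 4.3 Proof of Theorem 4: Step 3

Let $V^+=V\cup\{z_1^{k+Q},\dots,z_N^{k+Q}\}$. By Lemma 5, $c(V^+)$ can be computed on $E_{l_0}$. Apply Lemma 6 to the cone $C_\infty$ of $E_{l_0}$, and use (5) with the new monomials last. This gives
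$$c(V^+)\le c(V)+(k+Q)\delta_{l_0}.\tag{9}$$

The change of coordinates $g$ preserves $\ell(l)$. For $W=V$ or $W=V^+$, let $W'=\{z^\alpha\in W:\alpha\cdot\kappa<m\}$. The square minor formed from the columns $W'$ and the first rows has valuation $\sum_{W'}\alpha\cdot\kappa+c(W')$. Hence
$$\ell(l)\ge\sum_{z^\alpha\in W}(m-\alpha\cdot\kappa)_+-c(W).\tag{10}$$
Treating the pure powers $z_j^k$ separately, we also have
$$\sum_{z^\alpha\in V}(m-\alpha\cdot\kappa)_+\ge Dm-S_k\sum_j\kappa_j+\sum_j(k\kappa_j-m)_+.$$

Put $\eta=(l-l_0+\varepsilon)/(M(k+Q))$. Since $Mk\ge2N$, we have $0\le\eta\le1$. Average (10) for $V$ and $V^+$ with weights $1-\eta$ and $\eta$. Then (4), (8) and (9) give
$$T(l)\ge MDm+\sum_{j=1}^Nf_j(\kappa_j)+\varepsilon\delta_{l_0},\tag{11}$$
where
$$f_j(x)=(h_j-MS_k)x+M(kx-m)_++M\eta\,(m-(k+Q)x)_+.$$
To the left of $m/(k+Q)$, the slope of $f_j$ is $2-2j-\varepsilon\le0$. To the right of $m/k$, it is at least $2-2N+Mk>0$. In between, $f_j(x)=(h_j-MS_k)x$. So (1) and (11) give $T(l)\ge\Lambda(l)m$.

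Now assume $Q\ge2$ and the equality in Theorem 4. Then the $\kappa_j$ have the stated values and $\delta_{l_0}=0$. By (8), $c(V)=0$.

Monomials of degree at least $k+Q$ vanish modulo $t^m$ on $\mathcal L$. Since $c(V)=0$, the vanishing of $P$ modulo $t^m$ on $E$ implies its vanishing on $\mathcal L$. Thus $E\subset\mathcal L\subset X_P$, and so $E=\mathcal L$.

The assumed equality now reads
$$\operatorname{cd}(P)=M\Big(Dm-S_k\sum_j\kappa_j\Big)-\sum_{i<j}(\kappa_j-\kappa_i).$$
Hence $\operatorname{cd}(P/F_0)\le M(Dm-S_k\sum\kappa_j)$. This is the codimension of the space of tuples vanishing modulo $t^m$ on $\mathcal L$, so $P$ is generic in that space.

Let $f$ be $t^{-m}$ times the degree $k$ part of $P_1$. Its reduction on $\mathcal L/t\mathcal L$ is a generic form of degree $k\ge3$. This form is nonsingular, and therefore stable [9, Proposition 4.2].

Any other component of least codimension is likewise a lattice $\mathcal L'$, and $f$ is integral on it. In a suitable basis of $\mathcal L$, we have $\mathcal L'=\bigoplus t^{c_j}\mathcal O$ with $\sum c_j=0$. Every monomial $z^\alpha$ of the reduction of $f$ then satisfies $\alpha\cdot c\ge0$. The Hilbert–Mumford criterion forces $c=0$. Q.E.D.

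## 5 Proof of Main Theorem 1: Part 3

In the first window there are too few points for the argument above. We use instead that the column span of $\Phi$ is stable under multiplication by $Q$-th powers.

**Theorem 9** *Assume $M\ge N\ge2$ and $2\le l\le M+N-1$. Then $T(l)\ge\Lambda(l)m$.*

*If $Q\ge2$ and equality holds, then all entries of the $x_i$ have valuation at least $m/(Q+1)$. The Smith form of $(x_1,\dots,x_l)$ modulo $t^m$ then has at most $m+1$ possible values if some $h_j=M$, and at most one otherwise.*

Put $\mu=M-N$, $l^\circ=(l-\mu)_+$ and $G=\lfloor(l^\circ)^2/4\rfloor$. By (1),
$$\Lambda(l)=Nl-\frac Q{Q+1}G.$$
Some $h_j$ equals $M$ exactly when $l^\circ$ is odd.

### 5.1 Proof of Theorem 9: Step 1

Let $\kappa$ be the least valuation of an entry of $x_i$, and let $\tau\ge\kappa$ be that of $x_i-x_j$. Neither depends on $i\ne j$. If $\kappa\ge m$, then $T(l)\ge Nlm$ and the Smith form is zero; equality in the theorem then requires $G=0$. So assume $\kappa<m$.

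After a general change of coordinates in $GL_N(\mathbb C)$, the first coordinates $\beta_i$ of the $x_i$ satisfy
$$v(\beta_i)=\kappa,\qquad v(\beta_i-\beta_j)=\tau,\qquad v(\beta_i^Q-\beta_j^Q)=\sigma:=(Q-1)\kappa+\tau.\tag{12}$$
The last equality is clear if $\tau>\kappa$. If $\tau=\kappa$, it holds because the leading coefficients of the $\beta_i$ are algebraically independent over $F$. The vectors $\beta\in\mathcal O^l$ satisfying (12) form a cylinder of codimension $\kappa+(l-1)\tau$.

Let $R\subset\mathcal O^l$ be the lattice spanned by $t^m\mathcal O^l$ and the columns of $\Phi(x_1,\dots,x_l)$. Let $\kappa=e_1\le\dots\le e_l\le m$ be its exponents. It contains $\beta$, and it is stable under $\operatorname{diag}(\beta_i^Q)$.

Fix $\beta$, and let $\mathcal S$ be the variety of all lattices with these exponents that are stable under this matrix. We claim that
$$\dim\mathcal S\le\sum_{i<j}\min(e_j-e_i,\sigma).\tag{13}$$
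This is the count in [6], and we include the proof.

Put $B=t^{-\sigma}\operatorname{diag}(\beta_i^Q-\beta_1^Q)$. Its diagonal entries have distinct residues. For $g\in GL_l(\mathcal O)$, the lattice $g\operatorname{diag}(t^{e_i})\mathcal O^l$ is stable exactly when $g^{-1}Bg\in\mathfrak m$. Here $\mathfrak m\subset\mathfrak{gl}_l(\mathcal O)$ is defined by requiring valuation at least $(e_j-e_i-\sigma)_+$ in position $(j,i)$.

For $B'=g^{-1}Bg$ we have $[B',\mathfrak{gl}_l(\mathcal O)]+\mathfrak m=\mathfrak{gl}_l(\mathcal O)$. Indeed, modulo $t$, a matrix orthogonal to both summands under the trace form commutes with a regular semisimple matrix and is strictly triangular. So it is zero, and Nakayama's lemma applies.

The map $g\mapsto g^{-1}Bg\bmod\mathfrak m$ is therefore smooth, and stability imposes $\sum_{i<j}(e_j-e_i-\sigma)_+$ conditions. Subtracting this from $\sum_{i<j}(e_j-e_i)$ proves (13).

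The group $(\mathcal O^\times)^l$ acts on $\mathcal S$, and it acts transitively on $t^\kappa(\mathcal O^\times)^l$. Each member of $\mathcal S$ has codimension $\sum(e_i-\kappa)$ in $t^\kappa\mathcal O^l$. Counting incident pairs shows that the members containing $\beta$ form a family of dimension at most $\dim\mathcal S-\sum(e_i-\kappa)$.

The other $N-1$ coordinate columns lie in $R$, and each of these conditions has codimension $\sum e_i$. Altogether,
$$\operatorname{cd}(x_1,\dots,x_l)\ge N\sum_ie_i+(l-1)(\tau-\kappa)-\sum_{i<j}\min(e_j-e_i,\sigma).\tag{14}$$

### 5.2 Proof of Theorem 9: Step 2

For integers $e$, put $\nu(e)=\#\{i:e_i\le e\}$ and $\Delta(e)=\nu(e)-\nu(e-\sigma)$. Then
$$\ell(l)=lm-\sum_ie_i=\sum_{e<m}\nu(e),\qquad\sum_{i<j}\min(e_j-e_i,\sigma)=\sum_{e<m}\Delta(e)(l-\nu(e)).$$
All rows of $\Phi$ agree modulo $t^\tau$. Hence $\nu(e)=1$ for $\kappa\le e<\min(\tau,m)$. So (14) gives
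$$T(l)\ge Nlm+\mu\,(\min(\tau,m)-\kappa)-\Gamma,\qquad\Gamma=\sum_{\tau\le e<m}\big\{\Delta(e)(l-\nu(e))-\mu\nu(e)\big\}.\tag{15}$$
If $\tau\ge m$ or $\sigma=0$, then $\Gamma\le0$. Otherwise, each term of $\Gamma$ is at most $\Delta(e)(l^\circ-\nu(e))\le G$, so $\Gamma\le G(m-\tau)$.

For a second bound, group the $e$ by their residues modulo $\sigma$. Consider a class with $q$ terms, and discard those with $\nu(e)>l^\circ$. The remaining sum of $\Delta(e)(l^\circ-\nu(e))$ is at most the number of edges of a complete $(q+1)$-partite graph on $l^\circ$ vertices. This number is at most
$$G\quad(q=1),\qquad\lfloor(l^\circ)^2/3\rfloor\le\tfrac32G\quad(q=2),\qquad\tbinom{l^\circ}2\le2G\quad(q\ge3).$$
In each case it is at most $G(q+1)/2$. There are at most $\sigma$ classes, so $\Gamma\le G(m-\tau+\sigma)/2$. Since $\kappa\le\tau$, the two bounds give
$$\Gamma\le G\min\Big\{m-\tau,\ \frac{m+(Q-1)\kappa}2\Big\}\le\frac Q{Q+1}Gm.$$
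This proves the inequality.

Suppose that $Q\ge2$ and equality holds.

If $G>0$, then $\kappa=\tau=m/(Q+1)$, and every term of $\Gamma$ equals $G$. So $\nu(e)\in\{\lfloor l^\circ/2\rfloor,\lceil l^\circ/2\rceil\}$ for $\kappa\le e<m$.

If $G=0$, then $\mu\ge1$ and $l\le\mu+1$. Equality in (15) forces $\tau=\kappa$, $l^\circ=1$, and $\nu(e)=\Delta(e)=1$ for $\kappa\le e<m$. Hence $m\le\kappa+\sigma=(Q+1)\kappa$.

In both cases the nonlinear columns of $\Phi$ vanish modulo $t^m$. So $\nu$ determines the Smith form, and the count follows. Q.E.D.

### 5.3 Proof of Theorem 3

Under (A) or (B), either Theorem 4 or Theorem 9 applies at $l=p$, or $p$ lies between the ends $l_1<l_2$ of two consecutive windows at which they apply. In the latter case, both $\Lambda$ and the left side of (3) are affine on $[l_1,l_2]$. So (2) and (3) give $\operatorname{cd}(P,b)\ge\Lambda(p)m$ in all cases.

Let $Q\ge2$, and suppose that equality holds. There are three cases.

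**Case 1** Theorem 4 applies at $l=p$. Then all $b_i$ lie in the lattice $E$. Consider the pairs $(P,b)$ for which some lattice with exponents $\kappa_j$ contains the $b_i$ and lies in $X_P$. They form the $GL_N(\mathcal O)$-orbit of a linear space, which is an irreducible subset of $Y_m$. Our component is its closure, so it is determined by the $\kappa_j$. There are at most $(m+1)^{\theta_Q(p)-1}$ choices.

**Case 2** We have $l_1<p<l_2$, with $l_2$ in the $k$-th window. Equality then holds on all of $[l_1,l_2]$, and comparison of slopes gives $\operatorname{codim}E=Nm/k$. By Theorem 4 at $l_2$, the component $E$ is unique and is a lattice with all $\kappa_j\le m/k$. So every $\kappa_j$ equals $m/k$. As in Case 1, there is at most one component.

**Case 3** Theorem 9 applies at $l=p$. Every component of least codimension of $X_P$ then lies in $X_P\cap t^{\lceil m/(Q+1)\rceil}\mathcal O^N$. This set is a linear space, so $E$ is unique. By equality in (2), we may take $x_i=b_i$ for $i\le p$.

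The pairs in $Y_m$ for which $b$ has a given Smith form from Theorem 9 form a vector bundle over an orbit of $GL_p(\mathcal O)\times GL_N(\mathcal O)$. This set is irreducible. Hence there are at most $(m+1)^{\theta_Q(p)-1}$ components.

This completes the proofs of Theorem 3 and Main Theorem 1. Q.E.D.

## 6 Proof of Main Theorem 2

By Taylor expansion, as in [1, 2, 10], $K(w)$ is comparable on the support of $\psi$ with
$$\sum_{|\alpha|\text{ odd},\ |\alpha|\le L}\Big\|\sum_ia_ib_i^\alpha-\sum_ja_j^*b_j^{*\alpha}\Big\|^2$$
for large $L$. So (1) follows from Main Theorem 1.

**Proof of (2)** Put $h=p-r$ and $g(s)=\Lambda_1(s+1)-N$. Both $g$ and $\Lambda_2$ are concave, and they vanish at $0$ because $M\ge N$.

*Splitting into classes.* Fix a zero of $K$. After sign changes, group the units into classes by the value $\beta$ of $b_i$ at that zero, with $\beta$ and $-\beta$ identified. Each $b_j^*$ has a nonempty class.

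Choose a linear form that separates $0$ and all the points $\pm\beta$. For each $\beta\ne0$, the Chinese remainder theorem gives a polynomial $\chi$ in this form, with coefficients analytic in $w$. It equals $1$ at those points $\pm b_i,\pm b_j^*$ that are near $\beta$, and $0$ at the others.

Test the moments against the odd polynomials $\chi(z)f(z)-\chi(-z)f(-z)$, with $f$ arbitrary. We see that the local ideal is generated by the odd moments of the class $0$, together with all moments of each nonzero class. The classes involve disjoint variables. So their values of $2\lambda$ add, and so do their values of $\theta-1$.

*Lower bound.* Consider a class with $s$ units.

- The class $0$ contributes at least $\Lambda_2(s)$ to $2\lambda$.
- The class $b_j^*$ has the generators $\sum a_i-a_j^*$ and $\sum a_i(b_i-b_j^*)^\alpha$ for $\alpha\ne0$. The latter form the ideal of Main Theorem 1 with $Q=1$. This ideal is invariant under $GL_M$, which moves $\sum a_i$ transitively near $a_j^*$. So it is locally a product with the slice $\sum a_i=a_j^*$, and the contribution is $M$ plus its local value of $2\lambda$. This is at least $M+\Lambda_1(s)=M+N+g(s-1)$.
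- Any other class has the generators $\sum a_i$ and $\sum_{i\ge2}a_i(b_i-b_1)^\alpha$ for $\alpha\ne0$. It contributes at least $M+\Lambda_1(s-1)$. This is at least $g(s)$, because the slopes of $\Lambda_1$ are at most $N\le M$.

The function $g$ is subadditive. If the class $0$ has $s_0$ units, we obtain
$$2\lambda\ge r(M+N)+\Lambda_2(s_0)+g(h-s_0)\ge r(M+N)+\min\{\Lambda_2(h),g(h)\}.$$
If $\Lambda_2(h)<g(h)$, equality requires $s_0=h$, and then the local order is at most $\theta_2(h)$.

*Attainment.* Setting all redundant parameters to zero attains $\Lambda_2(h)$, with order $\theta_2(h)$.

To attain $g(h)$ for $h\ge1$, put $s=h+1$ units in the class $b_1^*$, and translate $b_1^*$ to $0$. Use the exponents $\xi_j$ of Lemma 2 with $Q=1$ and $p=s$. Let $A=\{\alpha\ne0:\alpha\cdot\xi<1\}$.

We have $\#A<s$. Indeed, if $A$ contains no nonlinear monomial, then $\#A\le s/2$. If its top degree is $k\ge2$, then $s\ge MS_k-N+2>\sum_{d=1}^kD_d(N)$.

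Let $U$ be the matrix of left singular vectors in Lemma 2, with rows $U_i$. The $\xi_j$ are nondecreasing, so Gram–Schmidt orthogonalization preserves the span of the columns $(U_i^\alpha)_i$, $\alpha\in A$. For general $U$, these columns and $(1,\dots,1)$ are therefore independent.

Fix such a $U$. Choose $a^\circ$ with $\sum a_i^\circ=a_1^*$ and $\sum a_i^\circ U_i^\alpha=0$ for $\alpha\in A$. In any neighborhood of $a^\circ$, and uniformly for nearby $U$, the conditions
$$\Big\|\sum_ia_iU_i^\alpha\Big\|\le\epsilon^{1-\alpha\cdot\xi}\qquad(\alpha\in A)$$
define a set of measure $\gtrsim\epsilon^{M\sum_A(1-\alpha\cdot\xi)}$.

Together with the region of Lemma 2, this gives a set of measure $\gtrsim\epsilon^{\Lambda_1(s)}$ on which $\Psi\lesssim\epsilon^2$. So the local value of $2\lambda$ at $(a^\circ,0)$ is $\Lambda_1(s)$. The prior is positive at the corresponding parameter when $C$ is large.

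**Proof of (3)** Put $\rho(i)=\varphi_1(M+i+1)-1-\varphi_2(M+i)$. Then
$$g(h)-\Lambda_2(h)=\sum_{j=1}^N\rho(y+1-2j).$$
By (1), $\rho(i)=0$ for $i\le-1$, and $\rho(i)=(i-3)/6$ for $0\le i\le8$. For odd $k\ge3$, the corner $MS_k$ for $Q=1$ exceeds that for $Q=2$ by at least $1$. Hence $\rho$ is nondecreasing for $i\ge0$.

For $N\ge4$, the sum vanishes when $y\le0$. For $y=1,\dots,8$, six times the sum equals
$$-3,\ -2,\ -4,\ -2,\ -3,\ 0,\ 0,\ 4.$$
The sum is positive for $y=9$. For $y\ge8$, it does not decrease when $y$ increases by $2$. Q.E.D.
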